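\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{2\times2}_{\mathrm{sym}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}[1]{\varepsilon[#1]}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A posteriori error estimates with an algebraic remainder for sequential laminates in plane compliance optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error in the optimal compliance is estimated for plane structures made of one isotropic material and void, under a single load and a volume constraint. The problem is relaxed by sequential lamination. It is discretized with conforming displacements and piecewise constant densities above a threshold $\theta_0$. For a global minimizer of the discrete problem, the error is bounded by a sum of computable element indicators, with constant one, plus a remainder of relative size $O(h^\gamma+\theta_0)$. For any other discrete design, its excess over the discrete minimum has to be added. The exponent $\gamma>0$ is universal; it is small and is not computed. No regularity or uniqueness of the optimal design is assumed. Earlier estimates contain weights and a remainder that depend on the unknown solution. The proof rests on a fully nonlinear parabolic flow for the Airy potential which decreases a regularization of the nonconvex Kohn--Strang energy.
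\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about controlling the discretization error in elastic shape optimization. The task is to place a given amount of material in a plane domain so that the compliance under a given load is as small as possible. Minimizing sequences form microstructure, and in the relaxed problem the microstructure can be taken to be a rank-two laminate. A computation returns a piecewise constant density, lamination parameters and a discrete compliance $J_h$. One wants to know how far $J_h$ is from the true optimum $J^\ast$.

Geihe and Rumpf \cite[Theorem 3.2]{GR15} gave an estimate of the form
\[
 |J^\ast-J_h|\le\sum_T\eta_T+\mathcal R .
\]
Their indicators $\eta_T$ contain weights that depend on the exact solution. These weights are estimated under the assumption that the optimal displacement lies in $W^{2,\infty}$. The remainder $\mathcal R$ involves third derivatives of a Lagrangian and is not estimated.

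We prove an estimate of the same form, for a single load and one isotropic material, in which the $\eta_T$ are computable and
\[
 \mathcal R= C\,(h^\gamma+\theta_0)\,J^\ast .
\]
Here $h$ is the largest element diameter, $\theta_0$ is the lower threshold for the discrete density, and $\gamma>0$ is universal. The constant $C$ does not depend on the load, the supports or the mesh, and nothing is assumed about the exact solution. With the best choice of the auxiliary stress in the indicators, their sum equals the total error up to $2\mathcal R$.

The discrete problem is not convex, and these statements concern a global discrete minimizer, whereas \cite{GR15} works with stationary points. For other discrete designs, the excess over the discrete minimum enters as an additional term.

The difficulty is the remainder. The relaxed stress energy is polyconvex, but it is neither convex nor strictly quasiconvex. Mollifying a stress field can therefore increase the energy, and the usual regularity theory does not apply. We replace mollification by a nonlinear flow adapted to this energy.

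{\it Review of related work.}
The relaxed energy is due to Kohn and Strang \cite{KS86} and Allaire and Kohn \cite{AK93}; see \cite{ABFJ97,Al02} for the theory and for algorithms. The estimate in \cite{GR15} uses the dual weighted residual method \cite{BKR00}. The closest later work is by Conti, Geihe, Lenz and Rumpf \cite[Theorem 3.1]{CGLR18}. They include modeling errors and identify the remainder as a cubic expression in the errors of the displacement and the elasticity tensor. Their indicators and remainder still involve the exact solution.

For convex problems, computable bounds follow from duality. The idea goes back to Prager and Synge \cite{PS47}; see also \cite{Re00,BK22}. Our indicators are of this classical type. The scalar optimal design problem treated adaptively in \cite{BC08,BK22} has a convex relaxation, unlike the elastic problem. Rates for one-dimensional optimal design are proved in \cite{CCLZ11}, and convergence of discontinuous Galerkin methods for quasiconvex energies in \cite{GKMV25}. Power laws for the cost of limiting the fineness of a structure are known for particular uniform loads \cite{KW14}. We do not know of an earlier algebraic rate for the relaxed elastic problem under general loads.

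Our construction adds Jacobians of second derivatives to a dissipation rate in order to make it pointwise positive. With constant coefficients this is Bernstein's classical device for plane elliptic equations. It is also close in spirit to the systematic integration by parts in \cite{JM06}. Solvability of the flow comes from the work of Andrews \cite{An04}.

Section~\ref{sec:basics} sets up the problem and its discretization, and Section~\ref{sec:apost} contains the error estimate. The remainder is bounded in Section~\ref{sec:remainder}, using the flow constructed in Section~\ref{sec:flow}. Section~\ref{sec:num} comments on the evaluation of the estimate.

\section{Compliance optimization and rank-two lamination}\label{sec:basics}
Let $D\subset\R^2$ be a bounded Lipschitz domain. It is clamped on a part $\Gamma_D\subset\partial D$ of positive length and loaded by $g\in L^2(\Gamma_N;\R^2)$ on $\Gamma_N=\partial D\setminus\Gamma_D$. Let $H^1_{\Gamma_D}$ be the space of displacements vanishing on $\Gamma_D$, let $\eps v$ be the symmetrized gradient, and put $\ell(v)=\int_{\Gamma_N}g\cdot v$. The equilibrated stresses are
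\[
 \Sigma=\Big\{\sigma\in L^2(D;\Sym):\ \int_D\sigma:\eps v=\ell(v)\ \text{ for all }v\in H^1_{\Gamma_D}\Big\}.
\]
For a symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2$ we write
\[
 t=\lambda_1+\lambda_2,\qquad r=\lambda_1-\lambda_2,\qquad \rho=|\lambda_1|+|\lambda_2|=\max\{|t|,r\}.
\]
The material has an isotropic Hooke tensor $A$ with bulk modulus $\kappa>0$ and shear modulus $\mu>0$, so that
\[
 A^{-1}\sigma:\sigma=\frac{t^2}{4\kappa}+\frac{r^2}{4\mu}=c_A|\sigma|^2+c_A'\det\sigma,\qquad
 c_A=\frac{\kappa+\mu}{4\kappa\mu},\quad c_A'=\frac{\mu-\kappa}{2\kappa\mu}.
\]
The least complementary energy of a composite of this material and void with density $\theta$ is
\begin{equation}\label{eq:F}
 F(\theta,\sigma)=A^{-1}\sigma:\sigma+c_A\frac{1-\theta}{\theta}\,\rho(\sigma)^2 ,
\end{equation}
and a rank-two laminate aligned with $\sigma$ attains it \cite{AK93,Al02}. We set $F(0,0)=0$ and $F(0,\sigma)=\infty$ for $\sigma\neq0$. For a volume $0<\Theta\le|D|$ the relaxed problem is
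\[
 J[\theta]=\inf_{\sigma\in\Sigma}\int_DF(\theta,\sigma),\qquad
 J^\ast=\inf\Big\{J[\theta]:\ 0\le\theta\le1,\ \int_D\theta\le\Theta\Big\}.
\]
The function $F$ is nonincreasing in $\theta$ and uniformly convex in $\sigma$, but it is not jointly convex. Since $c_A\rho^2/\theta\le CF$ with $C=C(\kappa/\mu)$,
\begin{equation}\label{eq:scale}
 F(\vartheta\theta,\sigma)\le\Big(1+C\,\frac{1-\vartheta}{\vartheta}\Big)F(\theta,\sigma)\qquad\text{for }0<\vartheta\le1 .
\end{equation}

Let $\mathcal T$ be a finite partition of $D$ into elements of diameter at most $h$; no shape regularity is needed. Let $\mathcal V_h\subset H^1_{\Gamma_D}$ be any finite-dimensional space, and fix $0<\theta_0\le\Theta/|D|$. The set $\mathcal A_h$ consists of the functions $\theta_h$ that are constant on each element and satisfy $\theta_0\le\theta_h\le1$ and $\int_D\theta_h\le\Theta$. Define
\begin{equation}\label{eq:discrete}
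 F^\ast(\theta,\varepsilon)=\max_\sigma\big(2\sigma:\varepsilon-F(\theta,\sigma)\big),\qquad
 J_h[\theta_h]=\max_{v\in\mathcal V_h}\Big(2\ell(v)-\int_DF^\ast(\theta_h,\eps v)\Big).
\end{equation}
A maximizer $u_h$ exists by Korn's inequality, and $J_h[\theta_h]=\ell(u_h)$ by homogeneity.

This is the discretization of \cite{GR15}, with exact integration and without their numerical regularization of the laminates. The direction and the ratio of lamination are optimized pointwise. Indeed, $F^\ast(\theta,\varepsilon)$ is the maximum of $C^\ast\varepsilon:\varepsilon$ over the tensors $C^\ast$ of rank-two laminates of density $\theta$. So every such tensor field has discrete compliance at least $J_h[\theta_h]$. If $C^\ast$ attains the maximum at $\eps{u_h}$, then $2C^\ast\eps{u_h}=\partial_\varepsilon F^\ast(\theta_h,\eps{u_h})$. Hence $u_h$ solves the discrete elasticity system for $C^\ast$, and equality holds.

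\section{A posteriori error estimates based on equilibrated stresses}\label{sec:apost}
Let $\theta_h\in\mathcal A_h$, let $u_h$ be a maximizer in \eqref{eq:discrete}, and let $\tau\in\Sigma$ be any equilibrated stress. The local indicators are
\[
 \eta_T(\tau)=\int_T F(\theta_h,\tau)+F^\ast(\theta_h,\eps{u_h})-2\tau:\eps{u_h}\ \ge0,
 \qquad \eta(\tau)=\sum_{T\in\mathcal T}\eta_T(\tau).
\]
They satisfy the usual identity of Prager--Synge type.

\begin{lemma}[Error identity for a fixed density]\label{lem:PS}
We have $\eta(\tau)=\int_DF(\theta_h,\tau)-J_h[\theta_h]$. Hence $\eta_{\min}:=\min_{\tau\in\Sigma}\eta(\tau)=J[\theta_h]-J_h[\theta_h]$.
\end{lemma}

\textbf{Proof.} Sum over $T$ and use $\int_D\tau:\eps{u_h}=\ell(u_h)$. \qed

\medskip
The identity gives no information about designs outside $\mathcal A_h$. That information comes from the next statement, which is proved in Sections~\ref{sec:remainder} and~\ref{sec:flow}.

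\begin{proposition}[Algebraic approximation by discrete densities]\label{prop:rate}
There are a universal exponent $\gamma>0$ and a constant $C$, depending only on $D$, $\Theta$ and $\kappa/\mu$, such that
\[
 \min_{\mathcal A_h}J\le J^\ast+\mathcal R,\qquad \mathcal R:=C\,(h^\gamma+\theta_0)\,J^\ast .
\]
\end{proposition}

Our main result follows from these two facts.

\begin{theorem}[A posteriori error estimate with algebraic remainder]\label{thm:main}
In the setting of Section~\ref{sec:basics}, let $\theta_h\in\mathcal A_h$ and $\gap=J_h[\theta_h]-\min_{\mathcal A_h}J_h$. Let $\mathcal R$ be as in Proposition~\ref{prop:rate}. Then for every $\tau\in\Sigma$,
\begin{align}
 -\mathcal R-\gap\ \le\ J^\ast-J_h[\theta_h]\ &\le\ \eta(\tau),\label{eq:main1}\\
 0\ \le\ J[\theta_h]-J^\ast\ &\le\ \eta(\tau)+\mathcal R+\gap .\label{eq:main2}
\end{align}
The total error $\mathcal E=(J[\theta_h]-J^\ast)+|J^\ast-J_h[\theta_h]|$ satisfies
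\begin{equation}\label{eq:main3}
 \eta_{\min}\le\mathcal E\le\eta_{\min}+2(\mathcal R+\gap).
\end{equation}
In particular, if $\theta_h$ is a global minimizer of the discrete problem, then
\[
 |J^\ast-J_h[\theta_h]|\le\sum_T\eta_T(\tau)+C\,(h^\gamma+\theta_0)\int_DF(\theta_h,\tau),
\]
and the right-hand side does not involve the exact solution.
\end{theorem}

\textbf{Proof.}
Lemma~\ref{lem:PS} gives $J^\ast\le J[\theta_h]\le J_h[\theta_h]+\eta(\tau)=\int_DF(\theta_h,\tau)$. It also gives $J_h\le J$ on $\mathcal A_h$. By Proposition~\ref{prop:rate},
\[
 J_h[\theta_h]-\gap=\min_{\mathcal A_h}J_h\le\min_{\mathcal A_h}J\le J^\ast+\mathcal R .
\]
This proves \eqref{eq:main1}, \eqref{eq:main2} and the last assertion. Finally $\mathcal E=\eta_{\min}+2(J_h[\theta_h]-J^\ast)_+$, which gives \eqref{eq:main3}. \qed

\section{Estimation of the remainder without a priori regularity}\label{sec:remainder}
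On a square, a divergence-free stress has an Airy potential. Given $l>0$, write $\sqrt{c_A/l}\,\sigma=\cof S$ with $S=D^2\phi$. Then
\begin{equation}\label{eq:normal}
 F(\theta,\sigma)+l\theta=l\,W_\theta(S)+c_A'\det\sigma,\qquad
 W_\theta(S)=|S|^2+\frac{1-\theta}\theta\rho(S)^2+\theta .
\end{equation}
The minimum over $\theta$ is attained at $\theta=\min\{1,\rho\}$ and equals the Kohn--Strang energy
\[
 W(S)=1+|S|^2-(1-\rho(S))_+^2 .
\]
The integral of $\det D^2\phi$ does not change when a function in $H^2_0$ is added to $\phi$.

From now on $\delta>0$ is smaller than a sufficiently small absolute constant. The central step is the following statement, proved in Section~\ref{sec:flow}. We identify a two-form in the plane with its density, and $S^\#$ denotes the pullback by a map $S$.

\begin{proposition}[An energy decreasing flow]\label{prop:flow}
There are absolute constants $C,N$ with the following property. Put $M=\delta^{-N}$. On $\Sym$ there exist a $C^2$ function $V$, a smooth function $H$ and a smooth one-form $\omega$ such that
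\begin{gather*}
 |V-\tfrac12W-\det|\le C\delta(1+|S|^2),\qquad |DV|\le C(1+|S|),\\
 M^{-1}I\le DH\le MI,\qquad |H|+|\omega|\le M(1+|S|),
\end{gather*}
and such that for every smooth $\phi$, with $S=D^2\phi$, we have pointwise
\begin{equation}\label{eq:diss}
 \Div\big(DV(S)\big)\cdot\nabla\big(H(S)\big)-S^\#d\omega\ \ge\ M^{-1}|\nabla S|^2 .
\end{equation}
\end{proposition}

\begin{lemma}[Smoothing at small cost]\label{lem:smooth}
Let $Q=(0,1)^2$, $Q_\delta=(\delta,1-\delta)^2$, $\phi_0\in C^\infty(\overline Q)$ and $E=1+\int_Q|D^2\phi_0|^2$. There is a smooth $\phi\in\phi_0+H_0^2(Q)$ with
\[
 \int_QW(D^2\phi)\le\int_QW(D^2\phi_0)+C\delta E,\qquad \int_{Q_\delta}|D^3\phi|^2\le\delta^{-N_1}E ,
\]
where $C$ and $N_1$ are absolute constants.
\end{lemma}

\textbf{Proof.}
Subtract an affine function and extend $\phi_0$ to a smooth function on $\mathbb T=\R^2/3\mathbb Z^2$ with $\|\phi_0\|^2_{H^2(\mathbb T)}\le CE$. Consider
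\[
 \partial_s\varphi=H(D^2\varphi)\ \text{ on }\mathbb T\times(0,\infty),\qquad \varphi(0)=\phi_0 .
\]
This problem has a smooth solution for all times, although $H$ need not be concave. A smooth solution exists for a short time, and the maximum principle bounds $\partial_s\varphi$ and $\nabla\varphi$. The Krylov--Safonov estimate \cite{KS80} bounds a H\"older norm of $\partial_s\varphi$. The $C^{2,\alpha}$ estimate for uniformly elliptic equations in the plane \cite{Ni53}, in its form with a H\"older continuous right-hand side \cite{Ca89}, then bounds $D^2\varphi$ on each time slice. By \cite[Theorem 5]{An04}, for a uniformly parabolic equation in two space variables with Lipschitz nonlinearity, bounds on $\partial_s\varphi$, $\nabla\varphi$ and $D^2\varphi$ give interior space-time H\"older bounds on $D^2\varphi$ and $\partial_s\varphi$. Schauder theory now continues the solution. None of the constants in this argument is used below.

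Put $S(s)=D^2\varphi(s)$. For smooth $\chi\ge0$ on $\mathbb T$, integration by parts, \eqref{eq:diss} and the identity $\int\chi\,S^\#d\omega=-\int d\chi\wedge S^\#\omega$ give
\begin{equation}\label{eq:local}
 \frac{d}{ds}\int_{\mathbb T}\chi V(S)+\frac1M\int_{\mathbb T}\chi|\nabla S|^2
 \le CM\int_{\mathbb T}|\nabla\chi|\,(1+|S|)\,|\nabla S| .
\end{equation}
Take $\chi=1$. Since $\int_{\mathbb T}\det S=0$ and $W\ge|S|^2$, we obtain
\begin{equation}\label{eq:global}
 \sup_s\int_{\mathbb T}|S(s)|^2+\frac1M\int_0^\infty\!\!\int_{\mathbb T}|\nabla S|^2\le CE .
\end{equation}
Choose $0<s\le\delta^9M^{-3}$ with $\int_{\mathbb T}|\nabla S(s)|^2\le C\delta^{-9}M^4E$. The equation gives $\|\varphi(s)-\phi_0\|_{L^2}\le CsM\sqrt E$. By interpolation, $\|\varphi(s)-\phi_0\|_{H^1}^2\le CsME$.

We restore the boundary values by De Giorgi's slicing argument. Divide $Q\setminus Q_\delta$ into $\lceil1/\delta\rceil$ concentric frames of equal width. On one of them the integral of $1+|S(0)|^2+|S(s)|^2$ is at most $C\delta E$. Let $\chi\in C_c^\infty(Q;[0,1])$ pass from $0$ to $1$ within this frame, with $|\nabla\chi|\le C\delta^{-2}$ and $|D^2\chi|\le C\delta^{-4}$. Set $\phi=\phi_0+\chi(\varphi(s)-\phi_0)$. Outside the frame, $V(D^2\phi)=\chi V(S(s))+(1-\chi)V(S(0))$. Hence, by \eqref{eq:local} and \eqref{eq:global},
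\begin{align*}
 \int_QV(D^2\phi)-V(D^2\phi_0)
 &\le\int_Q\chi\big(V(S(s))-V(S(0))\big)+C\delta E+C\delta^{-8}sME\\
 &\le C\big(\delta^{-2}M^{3/2}\sqrt s+\delta+\delta^{-8}sM\big)E\le C\delta E .
\end{align*}
Moreover $\int_Q|D^2\phi|^2\le CE$ and $\int_Q\det D^2\phi=\int_Q\det D^2\phi_0$. So the same estimate holds for $W$. On $Q_\delta$ we have $\phi=\varphi(s)$. \qed

\begin{lemma}[Local approximation of the density]\label{lem:patch}
Let $Q\subset D$ be an open square of side $R$ with $h/R\le\delta^{N_2}$, where $N_2=N_1/2+2$. Let $\sigma\in L^2(Q;\Sym)$ be divergence-free, let $0\le\theta\le1$ be measurable, and let $l>0$. There are $\tau\in\sigma+\cof D^2H_0^2(Q)$ and an elementwise constant $\theta_h$ with values in $[\delta,1]$, equal to $1$ on all elements not contained in $Q$, such that
\[
 \int_QF(\theta_h,\tau)+l\theta_h\le\int_Q(1+C\delta)F(\theta,\sigma)+l(\theta+C\delta),\qquad C=C(\kappa/\mu).
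\]
\end{lemma}

\textbf{Proof.}
Rescale to $R=1$ and write $\sqrt{c_A/l}\,\sigma=\cof D^2\phi_0$. We have $lE\le l+C\int_QF(\theta,\sigma)$. By \eqref{eq:normal} it suffices to find $\theta_h$ and $\phi\in\phi_0+H^2_0(Q)$ with
\begin{equation}\label{eq:goal}
 \int_QW_{\theta_h}(D^2\phi)\le\int_QW(D^2\phi_0)+C\delta E .
\end{equation}
For $\delta\le\vartheta\le1$ we have
\begin{equation}\label{eq:lip}
 |W_\vartheta(S)-W_\vartheta(S')|+|W(S)-W(S')|\le C\delta^{-1}(1+|S|+|S'|)\,|S-S'| .
\end{equation}
We may therefore assume that $\phi_0$ is smooth: otherwise approximate it in $H^2$ and add the difference to $\phi$ at the end.

Take $\phi$ from Lemma~\ref{lem:smooth} and put $S=D^2\phi$. For each element $T\subset Q_{2\delta}$, let $S_T$ be the mean of $S$ over a disc of radius $h$ centred at a point of $T$. For $x\in T$, the quantity $|S(x)-S_T|$ is at most four times the mean of $|S(x)-S(y)|$ over $|y-x|<2h$. Consequently
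\[
 \sum_{T\subset Q_{2\delta}}\int_T|S-S_T|^2\le Ch^2\int_{Q_\delta}|\nabla S|^2\le C\delta^4E .
\]
On these elements set $\theta_h=\min\{1,\max\{\delta,\rho(S_T)\}\}$, so that $W_{\theta_h}(S_T)\le W(S_T)+\delta$. By \eqref{eq:lip}, the integral of $W_{\theta_h}(S)-W(S)$ over their union is at most $C\delta E$. The rest of $Q$ has area at most $C\delta$. There we set $\theta_h=1$ and use $W_1\le W+1$. This proves \eqref{eq:goal}. \qed

\medskip
\textbf{Proof of Proposition~\ref{prop:rate}.}
The constant density $\Theta/|D|$ belongs to $\mathcal A_h$, and by \eqref{eq:scale} its compliance is at most $CJ[1]\le CJ^\ast$. We may thus assume that $h$ and $\theta_0$ are small. Put $\gamma=1/(2N_2)$, $\delta=h^\gamma$ and $R=\sqrt h$.

Fix $\sigma\in\Sigma$ and a density $\theta$ with $\int_D\theta\le\Theta$ and $\int_DF(\theta,\sigma)<\infty$. Consider the open squares $Q\subset D$ of a grid of spacing $R$. The part $D_0$ of $D$ that they do not cover has area at most $CR$. Let $\mathcal K$ be the compact set of elementwise constant densities with values in $[\delta,1]$ that equal $1$ on every element not contained in one of the squares. On $\mathcal K$ define the continuous functions
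\[
 e(\theta_h)=\int_{D_0}F(1,\sigma)+\sum_Q\ \inf_{\tau\in\sigma+\cof D^2H^2_0(Q)}\int_QF(\theta_h,\tau),
 \qquad v(\theta_h)=\int_D\theta_h .
\]
Then $J\le e$ on $\mathcal K$. Put $J'=(1+C\delta)\int_DF(\theta,\sigma)$ and $\Theta'=\Theta+C\delta$. Lemma~\ref{lem:patch} yields
\begin{equation}\label{eq:lagr}
 \min_{\mathcal K}(e+lv)\le J'+l\Theta'\qquad\text{for every }l>0 .
\end{equation}

We claim that some $\theta_h\in\mathcal K$ has $e\le J'$ and $v\le\Theta'+R^2$. The argument is of Shapley--Folkman type. Let $l_\ast$ be the infimum of those $l>0$ for which some minimizer in \eqref{eq:lagr} has $v\le\Theta'+R^2$. By \eqref{eq:lagr}, all large $l$ qualify. If $l_\ast=0$, a limit of such minimizers proves the claim.

If $l_\ast>0$, limits from the two sides give two minimizers of $e+l_\ast v$, one with $v\ge\Theta'+R^2$ and one with $v\le\Theta'+R^2$. Pass from the first to the second one square at a time. The problem decouples over the squares, so all intermediate densities are minimizers, and each step changes $v$ by at most $R^2$. One of them has $\Theta'\le v\le\Theta'+R^2$. For it, \eqref{eq:lagr} gives $e\le J'$, and the claim follows.

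Finally let $\vartheta=(\Theta-\theta_0|D|)/(\Theta'+R^2)$, so that $0\le1-\vartheta\le C(h^\gamma+\theta_0)$. The density $\max\{\theta_0,\vartheta\theta_h\}$ belongs to $\mathcal A_h$. By \eqref{eq:scale} its compliance is at most $(1+C(h^\gamma+\theta_0))\int_DF(\theta,\sigma)$. Take the infimum over $(\theta,\sigma)$. \qed

\section{Construction of the energy decreasing flow}\label{sec:flow}
It remains to prove Proposition~\ref{prop:flow}. The energy $W$ has a kink where an eigenvalue changes sign, and we smooth it over a width $\delta$. We first build a degenerate flow that acts mainly on an eigenvalue lying in this layer. We then add a small multiple of the heat flow, and finally we smooth the resulting functions.

In this section $C$ and $c_0$ are positive absolute constants, and $O(\cdot)$ has an absolute constant. The letter $K$ stands for a fixed power of $1/\delta$ that may change from line to line. Three parameters $\beta$, $d$, $\epsilon$ are chosen, in this order, as sufficiently high fixed powers of $\delta$. The exponent in $K$ may depend on the choices already made, but never on later ones.

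\subsection*{Reduction to a quadratic form}
Let $V,H,Y$ be functions of the eigenvalues $\lambda_1>\lambda_2$. Subscripts $1,2$ on these functions, and the symbols $\partial_1,\partial_2$, denote derivatives with respect to the eigenvalues. Let $\alpha$ be the angle of the first eigenvector. It is defined modulo $\pi$, so $\omega=Y\,d\alpha$ is a well-defined one-form on $\{r>0\}$. Put
\[
 a_i=V_{ii},\qquad c=V_{12}+\frac{V_1-V_2}{r},\qquad y_1=\frac{Y_1}{r},\qquad y_2=-\frac{Y_2}{r}.
\]
At a given point choose coordinates in which $S=D^2\phi=\mathrm{diag}(\lambda_1,\lambda_2)$. Let $p_j=\partial_{x_1}^{3-j}\partial_{x_2}^j\phi$ for $j=0,\dots,3$, and $|p|^2=\sum p_j^2\ge\frac13|\nabla S|^2$. Then
\begin{gather*}
 \nabla\lambda_1=(p_0,p_1),\qquad\nabla\lambda_2=(p_2,p_3),\qquad r\nabla\alpha=(p_1,p_2),\qquad \nabla t=(p_0+p_2,\,p_1+p_3),\\
 \Div DV(S)=(a_1p_0+cp_2,\ cp_1+a_2p_3),\qquad S^\#d\omega=y_1(p_0p_2-p_1^2)+y_2(p_1p_3-p_2^2).
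\end{gather*}
The left-hand side of \eqref{eq:diss} is therefore
\begin{equation}\label{eq:Q}
\begin{aligned}
 \Q[V,H,Y]={}&a_1H_1p_0^2+(a_1H_2+cH_1-y_1)p_0p_2+(cH_2+y_2)p_2^2\\
 &+a_2H_2p_3^2+(a_2H_1+cH_2-y_2)p_1p_3+(cH_1+y_1)p_1^2 .
\end{aligned}
\end{equation}
This is a bilinear expression in $(V,H)$ plus a linear expression in $Y$.

Call $Y$ \emph{admissible} if it is continuous and piecewise $C^1$, vanishes at $r=0$, and satisfies $|y_1|+|y_2|\le K$. Then $|Y|\le Kr^2$. Hence $\omega$ extends to a Lipschitz form across $r=0$, with $|\omega|\le Kr$.

We take $V$ and $Y$ even and $H$ odd under $S\mapsto-S$. This reflection exchanges the two lines of \eqref{eq:Q}, so it suffices to treat $t\ge0$.

\subsection*{The regularized energy}
Let $f$ be the even $C^2$ function with $f(\lambda)=|\lambda|$ for $|\lambda|\ge\delta$ and
\[
 z(\lambda):=f''(\lambda)=\frac{15}{8\delta}\Big(1-\frac{\lambda^2}{\delta^2}\Big)_+^2 .
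\]
Put $\psi=f'$ and $r_0(\lambda)=1-\lambda-f(\lambda)$, so that $r_0'=-(1+\psi)$. For $|\lambda|\le\delta$ we have
\begin{equation}\label{eq:elem}
\begin{gathered}
 |\psi|\ge|\lambda|/\delta,\qquad 0\le f-|\lambda|\le\tfrac5{16}(\delta-|\lambda|),\qquad 1-2\delta\le r_0\le1,\\
 c_0(\delta z)^{3/2}\le1-\psi^2\le C\delta z,\qquad |z'|\le K\sqrt z ,
\end{gathered}
\end{equation}
and $\sqrt z$ is concave on this interval. Write
\[
 \psi_i=\psi(\lambda_i),\qquad z_i=z(\lambda_i),\qquad \bar z=\frac{\psi_1-\psi_2}{r},\qquad \varrho=f(\lambda_1)+f(\lambda_2),
\]
and define
\[
 V^0=\tfrac12+\tfrac12t^2-\tfrac12(1-\varrho)_+^2 .
\]
Since $t^2=|S|^2+2\det S$ and $0\le\varrho-\rho\le\delta$, we have $|V^0-\frac12W-\det|\le\delta$.

From now on $a_i$ and $c$ are the coefficients of $V^0$. They all equal $1$ where $\varrho>1$. Where $\varrho<1$,
\begin{equation}\label{eq:coef}
\begin{gathered}
 a_i=1-\psi_i^2+(1-\varrho)z_i,\qquad c=1-\psi_1\psi_2+(1-\varrho)\bar z,\\
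 \partial_1(rc)=a_1-rz_1\psi_2,\qquad \partial_2(rc)=-a_2-rz_2\psi_1 .
\end{gathered}
\end{equation}
Up to a null set, the strip $0\le t\le1$ consists of a core, a laminate region, a transition region and an exterior region:
\[
 \mathsf C=\{\lambda_1<\delta\},\quad \mathsf L=\{\lambda_1>\delta,\ \varrho<1\},\quad
 \mathsf T=\{\varrho>1,\ r<1\},\quad \mathsf E=\{r>1\}.
\]
Unless indicated otherwise, $r_0$ is evaluated at $\lambda_2$. Outside $\mathsf C$ we have $\psi_1=1$, $z_1=0$ and $\varrho-1=r-r_0$. In $\mathsf L$ this gives $a_1=0$ and $rc=(1-\psi_2)r_0$. In $\mathsf T$ we have $\rho\le1$, so
\begin{equation}\label{eq:thin}
 0<r-r_0\le f(\lambda_2)-|\lambda_2|\qquad\text{and}\qquad|\lambda_2|<\delta .
\end{equation}

\subsection*{A degenerate flow}
Let $w$ be smooth and nondecreasing, with $w=0$ on $(-\infty,0]$, $w=1$ on $[\delta/2,\infty)$ and $w'\le C/\delta$. Put $n=z+\beta w$. The functions $w$ and $n$ are evaluated at $\lambda_2$. In the strip define
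\[
 H^0=\psi_1+\psi_2+\beta\int_0^{\lambda_2}w\quad\text{for }r\le1,\qquad
 H^0=k(t):=1+\psi\Big(\frac{t-1}2\Big)\quad\text{for }r\ge1 .
\]
This function is continuous and vanishes at $t=0$. For $r<1$ it has $H^0_1=z_1$ and $H^0_2=n$.

\begin{lemma}[Degenerate dissipation]\label{lem:deg}
If $\beta$ is a sufficiently high power of $\delta$, there is an admissible $Y^0$ in the strip such that $\Q_0=\Q[V^0,H^0,Y^0]$ satisfies
\begin{align*}
 &\Q_0\ge0\ \text{ in }\mathsf C,\qquad \Q_0\ge a_2n\,p_3^2\ \text{ in }\mathsf L,\qquad \Q_0\ge c_0kk'|\nabla t|^2\ \text{ in }\mathsf E,\\
 &\Q_0=n\big(p_1^2+2\zeta p_1p_3+p_3^2+2(1-\zeta)p_2^2\big)\ \text{ in }\mathsf T .
\end{align*}
Here $|\zeta|\le\frac12(1+|\psi_2|)$, and $\psi_2\le\zeta\le0$ if $\lambda_2\le0$.
\end{lemma}

\textbf{Proof.}
For a function $j$ of one variable put $G_j(\lambda)=\int_\lambda^\delta(1-\psi)\,r_0\,j$.

\emph{Step 1: the region $\mathsf L$.} Take $Y^0=G_n(\lambda_2)$. Then $y_1=0$ and $y_2=cn$, so $\Q_0=n(2cp_2^2+a_2p_3^2)$.

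\emph{Step 2: the region $\mathsf T$.} Take $Y^0=G_n(\lambda_2)+\frac12(r^2-r_0^2)n$. Then $y_1=n$ and $y_2=(1-2\zeta)n$, where
\[
 \zeta=\frac{r_0}r\psi_2+\frac{r^2-r_0^2}{4r}\,\frac{z'(\lambda_2)+\beta w'}{n}.
\]
This gives the stated formula for $\Q_0$. We have $|z'|/z=4|\lambda|/(\delta^2-\lambda^2)$. By \eqref{eq:elem} and \eqref{eq:thin}, the term containing $z'$ has modulus at most $\frac58|\psi_2|$, and its sign is opposite to that of $\psi_2$. The term containing $w'$ is at most $K\beta$ and vanishes unless $0\le\lambda_2\le\delta/2$. Since $1-2\delta\le r_0/r\le1$, the bounds on $\zeta$ follow.

\emph{Step 3: the region $\mathsf E$.} Let $Z(t)$ be the trace of $Y^0$ on $r=1$, and put $Z_\ast=G_n(-\delta)$. For $t\le1-2\delta$ we have $Z=Z_\ast$ and $k=0$. For larger $t$, Step 2 gives $Z'=2\zeta k'$ with $k-1\le\zeta\le0$. Hence $Z_\ast-2k\le Z\le Z_\ast$. Take
\[
 Y^0=\min\{Z_\ast,\ Z(t)+k'(t)(r^2-1)\}.
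\]
Almost everywhere on $\{Y^0=Z_\ast\}$ we have $\Q_0=k'|\nabla t|^2$. On the complement $k'>0$ and $k'(r^2-1)\le2k$. There $y_1=(2+\xi)k'$ and $y_2=(2-\xi)k'$, with
\[
 \xi=\frac1r\Big(2\zeta+\frac{k''}{k'}(r^2-1)\Big),
\]
and so
\[
 \Q_0=k'\big(p_0^2-\xi p_0p_2+(3-\xi)p_2^2+p_3^2+\xi p_1p_3+(3+\xi)p_1^2\big).
\]
Bounding the concave function $\sqrt z$ by its tangent gives $(1+\psi)z'\le\frac23z^2$ on $[-\delta,0]$. Thus $0\le kk''\le\frac23k'^2$, and $-2+2k\le\xi\le\frac43$. The two blocks in the bracket have determinants $\frac14(2-\xi)(6+\xi)$ and $\frac14(2+\xi)(6-\xi)$ and bounded traces. Therefore $\Q_0\ge c_0kk'|p|^2$.

\emph{Step 4: the core, for $\beta=0$.} In this step we work on the whole triangle $-\delta\le\lambda_2\le\lambda_1\le\delta$. Put $u=\psi_1-\psi_2=r\bar z$. Concavity of $\sqrt z$ implies
\begin{equation}\label{eq:conc}
 z_i\le3\bar z,\qquad \min\{u,\,1+\psi_2\}\le4rz_2 .
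\end{equation}
For the first inequality, bound $\sqrt z$ from below by its chord. For the second, note that $\sqrt z/(\lambda+\delta)$ is nonincreasing. If $r\le\lambda_2+\delta$, this gives $z\le4z_2$ on $[\lambda_2,\lambda_1]$. Otherwise $\lambda_2<0$ and $1+\psi_2\le(\lambda_2+\delta)z_2\le rz_2$.

By \eqref{eq:elem} and \eqref{eq:coef},
\[
 a_i=(1+O(\delta))z_i,\qquad \partial_2(rc)=-(1+O(\delta))z_2,\qquad c=(1+O(\delta))\bar z .
\]
The function $\bar r=2G_z/(1-\psi)^2$ is a weighted mean of $r_0$, so it takes values in $[1-2\delta,1]$. Its derivative is $\bar r'=zq$, where $q=2(\bar r-r_0)/(1-\psi)$. Take
\[
 Y^z=\tfrac12u^2m,\qquad m=\bar r(\lambda_2)+\bar r(-\lambda_1)-\bar r(-\delta)=1+O(\delta).
\]
This function is even, and it equals $G_z(\lambda_2)$ at $\lambda_1=\delta$. Since $u\le\min\{1-\psi_2,1+\psi_1\}$, both $uq(\lambda_2)$ and $uq(-\lambda_1)$ are $O(\delta)$. Differentiation gives
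\[
 -Y^z_2=(1+O(\delta))z_2u,\qquad Y^z_1=z_1\Phi,\qquad \Phi=um-\tfrac12u^2q(-\lambda_1),
\]
and $\partial_2\Phi=-(1+O(\delta))z_2$.

The difference $rc-\Phi$ vanishes at $\lambda_2=\lambda_1$. It also vanishes at $\lambda_2=-\delta$, where both terms equal $(1+\psi_1)r_0(-\lambda_1)$. Its derivative in $\lambda_2$ is $O(\delta)z_2$. Integrating from either end and using \eqref{eq:conc}, we get $|rc-\Phi|\le C\delta rz_2$. The first line of \eqref{eq:Q} is therefore
\[
 (1+O(\delta))z_1^2p_0^2+(1+O(\delta))z_1z_2\,p_0p_2+(2+O(\delta))\bar zz_2\,p_2^2 .
\]
As $z_2\le3\bar z$ and $3<8$, this is at least $c_0(z_1^2p_0^2+\bar zz_2p_2^2)$. The second line follows by reflection. Hence
\begin{equation}\label{eq:S}
 \Q[V^0,\psi_1+\psi_2,Y^z]\ge c_0\,\mathcal S,\qquad
 \mathcal S:=z_1^2p_0^2+\bar zz_1p_1^2+\bar zz_2p_2^2+z_2^2p_3^2 .
\end{equation}

\emph{Step 5: the core, the term containing $\beta$.} We return to $t\ge0$. Put $d_i=\delta-\lambda_i$, so that $r=d_2-d_1$. Let $\chi$ be a fixed smooth cutoff function of $r/d_2$, equal to $0$ for $r/d_2\le\frac14$ and to $1$ for $r/d_2\ge\frac12$. Define
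\begin{gather*}
 X(\lambda_1,\lambda_2)=w\int_{\lambda_2}^{\lambda_1}(x-\lambda_2)\,a_1(x,\lambda_2)\,dx,\\
 \Delta(\lambda_2)=G_w(\lambda_2)-X(\delta,\lambda_2),\qquad Y^w=X+\chi\Delta .
\end{gather*}
Then $Y^w=G_w(\lambda_2)$ at $\lambda_1=\delta$.

The function $L=wrc+\partial_2X$ vanishes at $r=0$. It satisfies
\[
 \partial_1L=r(w'a_1-2wz_1\psi_2),\qquad \Delta'=-L(\delta,\lambda_2),\qquad\Delta(\delta)=0 .
\]
Since $|\partial_1L|\le Krd_1^2$, we have
\begin{equation}\label{eq:L}
 |L|\le Kr^2d_2^2,\qquad|L-L(\delta,\lambda_2)|\le Kd_2d_1^3,\qquad|\Delta|\le Kd_2^5 .
\end{equation}
Formula \eqref{eq:Q} gives
\begin{equation}\label{eq:Qw}
 \Q\Big[V^0,\int_0^{\lambda_2}\!w,\,Y^w\Big]=w(a_1p_1^2+2cp_2^2+a_2p_3^2)+e_1(p_1^2-p_0p_2)+e_2(p_1p_3-p_2^2),
\end{equation}
where $re_1=\Delta\,\partial_1\chi$ and $re_2=L-\chi L(\delta,\lambda_2)+\Delta\,\partial_2\chi$.

We have $|e_1|+|e_2|\le Kd_1^3$. For $r\ge d_2/2$ this is the second bound in \eqref{eq:L}. For $r\le d_2/2$ it follows from the other two, because $d_2\le2d_1$ and $\chi$ vanishes for $r\le d_2/4$.

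If $\lambda_2\le-\delta/3$, then $r\ge2|\lambda_2|\ge d_2/2$ and $w=0$, so \eqref{eq:Qw} vanishes. If $\lambda_2>-\delta/3$, then $z_i\ge d_i^2/K$ and $\bar z\ge d_2^2/K$. In particular $d_1^4|p|^2\le K\mathcal S$. For any $0<\varsigma\le1$, Young's inequality bounds the last two terms of \eqref{eq:Qw} in modulus by
\[
 \varsigma\,d_1^2(p_1^2+p_2^2+p_3^2)+K\varsigma^{-1}\mathcal S .
\]
If $\lambda_2\le\delta/2$, the expression $d_1^2(p_1^2+p_2^2+p_3^2)$ is at most $K\mathcal S$. If $\lambda_2\ge\delta/2$, it is at most $K$ times the first term of \eqref{eq:Qw}. With $\varsigma$ a high power of $\delta$, we conclude that \eqref{eq:Qw} is at least $-K\mathcal S$. By \eqref{eq:S}, the choice $Y^0=Y^z+\beta Y^w$ gives $\Q_0\ge0$ in $\mathsf C$.

The definitions of $Y^0$ agree on the common boundaries of the regions and vanish at $r=0$. The formulas for their derivatives show that $|y_i|\le K$. \qed

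\subsection*{Strict dissipation}
Fix $\beta$. With $\nu=\epsilon^{3/2}$, put
\[
 V=V^0+\tfrac\nu2t^2,\qquad H=H^0+\epsilon t .
\]
Then $\epsilon\le H_i\le K$ in the strip.

\begin{lemma}[Strict dissipation in the strip]\label{lem:strict}
If $\epsilon$ is a sufficiently high power of $\delta$, there is an admissible $Y$ such that $\Q[V,H,Y]\ge\frac14\nu\epsilon|p|^2$ almost everywhere in the strip.
\end{lemma}

\textbf{Proof.}
We take $Y=Y^0+\epsilon Y^{(1)}+\nu Y^{(2)}$. Then $\Q[V,H,Y]=\Q_0+\epsilon\Q_1+\nu\Q_2$, where $\Q_1=\Q[V^0,t,Y^{(1)}]$ and $\Q_2=\Q[\frac12t^2,H,Y^{(2)}]$.

\emph{The form $\Q_1$.} Let $Y^{(1)}=r^2c$ in $\mathsf C\cup\mathsf L$, and $Y^{(1)}=(1-\psi_2)r_0^2+(r^2-1)_+$ in $\mathsf T\cup\mathsf E$. This function is admissible. In $\mathsf C\cup\mathsf L$, \eqref{eq:coef} gives
\begin{align*}
 \Q_1={}&a_1p_0^2+rz_1\psi_2\,p_0p_2+(2c+a_2+rz_2\psi_1)p_2^2\\
 &+a_2p_3^2-rz_2\psi_1\,p_1p_3+(2c+a_1-rz_1\psi_2)p_1^2 .
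\end{align*}
In $\mathsf C$ we have $r\le2\delta$ and $z_i\le C\min\{a_i,c\}$.

In $\mathsf T\cup\mathsf E$ put $y=\big(z_2r_0^2+2(1-\psi_2^2)r_0\big)/r$, so that $0\le y\le Cz_2$. Then $\Q_1=|\nabla t|^2+y(p_2^2-p_1p_3)$ in $\mathsf T$. The same formula holds in $\mathsf E$ with $|\nabla t|^2$ replaced by $p_0^2+3p_1^2+3p_2^2+p_3^2$. Altogether,
\begin{equation}\label{eq:Q1}
 \Q_1\ge\begin{cases}
 c(p_1^2+p_2^2)&\text{in }\mathsf C,\\
 2c(p_1^2+p_2^2)+a_2p_3^2-z_2|p_1p_3|&\text{in }\mathsf L,\\
 (1-\frac y4)(p_1+p_3)^2&\text{in }\mathsf T,\\
 |p|^2-\frac y4(p_1+p_3)^2&\text{in }\mathsf E.
 \end{cases}
\end{equation}

\emph{The form $\Q_2$.} Let $Y^{(2)}=\frac12r^2(H_1+H_2)$ for $r<1$, and $Y^{(2)}=k'(t)+\epsilon$ for $r\ge1$. This function is admissible, and $|\Q_2|\le K|p|^2$ in $\mathsf E$. For $r<1$,
\begin{equation}\label{eq:Q2}
\begin{aligned}
 \Q_2&=\mathcal P+H_1p_1^2+H_2p_2^2+\tfrac r2H_{11}(p_1^2-p_0p_2)+\tfrac r2H_{22}(p_1p_3-p_2^2),\\
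 \mathcal P&:=H_1p_0^2+H_2p_3^2+(H_1+H_2)(p_1^2+p_2^2)\ \ge\ \epsilon|p|^2 .
\end{aligned}
\end{equation}
Since $|H_{ii}|\le K\sqrt{z_i}\le K\sqrt{H_i}$, it follows that
\begin{equation}\label{eq:Q2a}
 \Q_2\ge\tfrac12\mathcal P-K(p_1^2+p_2^2)\qquad\text{for }r<1 .
\end{equation}

\emph{Choice of $d$.} For $d<\delta/2$ let $\mathsf U=\{\lambda_2\ge\delta-d\}$. In $\mathsf U$ we have $H_2\ge\beta$ and $|H_{22}|\le Kd$, and $H_{11}=0$ unless $r\le d$. Fix $d$ so small that $r|H_{ii}|\le\frac14\sqrt{H_iH_2}$ in $\mathsf U$ for $i=1,2$, and that $y\le1$ whenever $|\lambda_2|\ge\delta-d$. Then \eqref{eq:Q2} and \eqref{eq:coef} give
\begin{equation}\label{eq:U}
 \Q_2\ge\tfrac12\mathcal P\ \text{ in }\mathsf U,\qquad
 c\ge1-\psi_1\psi_2\ge1/K\ \text{ in }(\mathsf C\cup\mathsf L)\setminus\mathsf U .
\end{equation}
We now go through the four regions. Each time we only need $K\sqrt\epsilon$ to be small, and we use $\nu/\epsilon=\epsilon^2/\nu=\sqrt\epsilon$.

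\emph{Region $\mathsf C$.} Both $\Q_0$ and $\Q_1$ are nonnegative. In $\mathsf U$ the claim follows from \eqref{eq:U}. Outside $\mathsf U$, the term $\epsilon c(p_1^2+p_2^2)$ absorbs $\nu$ times the negative term in \eqref{eq:Q2a}.

\emph{Region $\mathsf L$.} Here
\[
 \Q_0+\epsilon\Q_1\ge a_2H_2p_3^2+2\epsilon c(p_1^2+p_2^2)-\epsilon z_2|p_1p_3|,
\]
and $a_2\ge z_2^{3/2}/K$ by \eqref{eq:elem}.

In $\mathsf U$ we have $a_2H_2\ge z_2^2/K$, so the right-hand side is at least $-K\epsilon^2p_1^2$. This is absorbed by $\frac14\nu\mathcal P\ge\frac14\nu\beta p_1^2$.

Outside $\mathsf U$ we use $H_2\ge2\sqrt{z_2\epsilon}$, which gives $a_2H_2\ge\sqrt\epsilon\,z_2^2/K$. The right-hand side is then at least $(2\epsilon c-K\epsilon^{3/2})(p_1^2+p_2^2)$. We conclude by \eqref{eq:Q2a} and \eqref{eq:U}.

\emph{Region $\mathsf T$.} In $\mathsf U$ both $\Q_0$ and $\Q_1$ are nonnegative, and \eqref{eq:U} applies. If $|\lambda_2|\le\delta-d$, then $\Q_0\ge(p_1^2+p_2^2+p_3^2)/K$. This absorbs the negative parts of $\epsilon\Q_1$ and $\nu\Q_2$ in \eqref{eq:Q1} and \eqref{eq:Q2a}.

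If $\lambda_2\le-\delta+d$, then $-1\le\zeta\le0$ and $y\le1$, so
\[
 \Q_0+\epsilon\Q_1\ge z_2\big(2p_2^2+\tfrac12(p_1-p_3)^2\big)+\tfrac\epsilon2(p_1+p_3)^2
 \ge\min\{z_2,\epsilon\}(p_1^2+p_2^2+p_3^2).
\]
By \eqref{eq:Q2}, $\Q_2\ge\epsilon|p|^2-K\sqrt{z_2}\,(p_1^2+p_2^2+p_3^2)$. It remains to note that $\nu K\sqrt{z_2}\le\min\{z_2,\epsilon\}+\frac12\nu\epsilon$. For $z_2\ge\epsilon$ this holds because $z_2\le K$. For $z_2\le\epsilon$ it follows from $\nu K\sqrt{z_2}\le z_2+\nu^2K^2$.

\emph{Region $\mathsf E$.} If $y\le1$, then $\Q_1\ge\frac12|p|^2$. If $y>1$, then $-\delta+d<\lambda_2\le\frac{t-1}2\le0$. In that case $kk'\ge1/K$, and $\Q_0$ absorbs $\frac14\epsilon y(p_1+p_3)^2$. In both cases $\Q_0+\epsilon\Q_1\ge\frac12\epsilon|p|^2$, which dominates $\nu|\Q_2|$. \qed

\subsection*{Extension and smoothing}
\textbf{Proof of Proposition~\ref{prop:flow}.}
Fix $\epsilon$ and start from $V,H,Y$ of Lemma~\ref{lem:strict}. They satisfy $\Q\ge|p|^2/K$ in the strip. The parameters $\tau_1,\tau_2$ and the mollification radius below may be arbitrarily small; the final bounds do not depend on them.

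\emph{Step 1: rounding $H$ near $r=0$.} In the set $\{\frac14\le t\le1,\ r\le\tau_1\}$ the function $V^0$ is affine, and
\[
 H=\text{const}+\epsilon t+\tfrac\beta2(t-r),\qquad Y=\nu\big(\epsilon+\tfrac\beta2\big)r^2 .
\]
In this formula for $H$, replace $r$ by $r+\chi(t)(\tau_1-r)_+^2/(2\tau_1)$. Here $\chi$ is smooth and nondecreasing, equal to $0$ for $t\le\frac14$ and to $1$ for $t\ge\frac12$. Up to errors $O(\tau_1)$ we still have $H_i\ge\epsilon$ and $y_1=y_2=\nu(H_1+H_2)$. By \eqref{eq:Q}, $\Q\ge\nu(\epsilon-C\tau_1)|p|^2$ in this set. So the bounds $\Q\ge|p|^2/K$ and $1/K\le H_i\le K$ persist.

\emph{Step 2: extension to $t\ge1$.} Use $(t,r)$ as variables and put $\bar y(r)=\partial_rY(1,r)/r$. Near almost every point of the line $t=1$, the function $V$ depends on $t$ alone. There the choice $p_0=-p_2$, $p_3=-p_1$ reduces \eqref{eq:Q} to $(y_1+y_2)(p_1^2+p_2^2)$, and $y_1+y_2=2\partial_rY/r$. Letting $t\uparrow1$, we find $1/K\le\bar y\le K$. For $t\ge1$ define
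\[
 H(t,r)=H(1,r)+\Lambda(t-1),\qquad Y(t,r)=Y(1,r).
\]
In this region $V=\frac12+\frac{1+\nu}2t^2$. Therefore
\begin{align*}
 \Q&=(1+\nu)\nabla t\cdot\nabla H+\bar y\,(p_1^2+p_2^2-p_0p_2-p_1p_3)\\
 &\ge\Lambda|\nabla t|^2-K|\nabla t|\,|p|+2\bar y\,(p_1^2+p_2^2).
\end{align*}
We have $|p|^2\le2|\nabla t|^2+3(p_1^2+p_2^2)$. If $\Lambda$ is a high power of $1/\delta$, then $\Q\ge|p|^2/K$ and $1/K\le H_i\le K$ also for $t\ge1$. Extend to $t\le0$ by symmetry.

\emph{Step 3: removing the jump of $D^2V$ at $\varrho=1$.} Let $\hat H$ be given for all $t\ge0$ and $r\ge0$ by the formula that defines $H$ on $\{t\le1,\ r\le1\}$, including Step 1. On $\{\varrho\ge\frac34\}$ put
\[
 B=r(\psi_1\hat H_2-\psi_2\hat H_1),
\]
extended evenly. Then $|B|\le Kr$. By Step 1, $B=\beta r^2/\tau_1$ for $r\le\tau_1$. So the quotients $\partial_iB/r$ are bounded, by a constant that depends on $\tau_1$ and $\delta$.

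Let $\Psi\in C^{1,1}(\R)$ vanish on $(-\infty,1-\tau_2]$. Let $\Psi''$ increase linearly from $0$ to $1$ on $[1-\tau_2,1]$ and vanish on $(1,\infty)$. Add $\Psi(\varrho)$ to $V$ and $\Psi'(\varrho)B$ to $Y$. Where $\Psi''(\varrho)\neq0$ we have $H=\hat H$, and expansion in the eigenframe gives
\[
 \big(D\varrho\,\nabla\varrho\big)\cdot\nabla H-B\det(\nabla\varrho,\nabla\alpha)=\big(DH\,\nabla\varrho\big)\cdot\nabla\varrho\ \ge0 .
\]
Here $D\varrho=\mathrm{diag}(\psi_1,\psi_2)$ and $DH=\mathrm{diag}(H_1,H_2)$. The form $\Q$ thus changes by
\[
 \Psi''(\varrho)\,\big(DH\,\nabla\varrho\big)\cdot\nabla\varrho+\Psi'(\varrho)\,\Q[\varrho,H,B].
\]
The coefficients of $\Q[\varrho,H,B]$ are bounded independently of $\tau_2$, and $0\le\Psi'\le\tau_2$. For small $\tau_2$, the bound $\Q\ge|p|^2/K$ and the admissibility of $Y$ persist.

The function $\Psi(\varrho)-\frac12(1-\varrho)_+^2$ has a Lipschitz second derivative in $\varrho$. Also $D^2\varrho$ is bounded and Lipschitz on $\Sym$: its entries in the eigenframe are $z_1,z_2,\bar z$, which are Lipschitz and differ from each other by at most $Kr$. So the new $V$ has a bounded and uniformly continuous Hessian. It satisfies the two bounds on $V$ in the proposition.

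\emph{Step 4: mollification.} The function $H$ and the form $\omega=Y\,d\alpha$ are Lipschitz on $\Sym$. The algebraic inequality behind \eqref{eq:diss} holds for almost every value of $S$ and every value of $D^3\phi$, with a constant $1/K$. In fixed coordinates its left-hand side is linear in $(DH,d\omega)$, with coefficients that depend on $S$ only through $D^2V(S)$.

Mollify $H$ and $\omega$ on $\Sym$. Since $D^2V$ is uniformly continuous and $DH$ is bounded, for a small enough radius the inequality holds everywhere with half the constant. The ellipticity and growth bounds are preserved. All constants are fixed powers of $1/\delta$, and we take $M$ larger than all of them. \qed

\section{Numerical treatment}\label{sec:num}
Two comments concern the use of Theorem~\ref{thm:main} in a computation.

\begin{remark}[Evaluation of the indicators]
The function $F^\ast$ is explicit, since it is the maximum of a concave, piecewise quadratic function of $t$ and $r$. The indicators therefore require only one equilibrated stress $\tau$. For a simply connected polygon and piecewise polynomial loads, such a stress can be taken from a $C^1$ finite element space of sufficient degree for the Airy potential. By Lemma~\ref{lem:PS}, the best $\tau$ in a given space solves a convex problem. The space $\mathcal V_h$ may be defined on a finer mesh than the density. We claim no rate for $\eta$ itself. If $\mathcal V_h$ is too coarse and the discrete design has artificial stiffness, as checkerboards do, then $\eta_{\min}$ measures exactly this defect.
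\end{remark}

\begin{remark}[The discrete optimization gap]
The term $\gap$ refers only to the finite-dimensional problem. An alternating algorithm does not guarantee that it vanishes. Any certified lower bound for $\min_{\mathcal A_h}J_h$ controls it. For example, testing \eqref{eq:discrete} with $u_h$ gives
\[
 \gap\le\max_{\theta\in\mathcal A_h}\int_DF^\ast(\theta,\eps{u_h})-F^\ast(\theta_h,\eps{u_h}),
\]
although this bound need not be zero at a discrete minimizer.
\end{remark}

\section{Conclusion}
We have considered plane compliance optimization with one load, one isotropic material and void. For a global discrete minimizer, the error is controlled by computable indicators with constant one, up to a relative remainder $O(h^\gamma+\theta_0)$. This holds for every load and without regularity assumptions on the optimal design. The rate comes from a parabolic flow that smooths the Airy potential at a small, quantified cost in energy.

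The remainder is expressed through the largest element size, and we have not tried to compute or optimize $\gamma$ and $C$. The construction uses the Airy potential and the explicit form of \eqref{eq:F}. It does not cover several loads or three dimensions.

\end{document}
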